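# A SHORT PROOF OF DUREA'S METRIC REGULARITY CRITERION, WITH A CORRECTED RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea stated a criterion for the metric regularity, on prescribed balls, of a closed-graph multifunction between Banach spaces with $C^1$-smooth Lipschitz bumps. It assumes a lower bound $\alpha$ for the Fréchet coderivative at approximate projections onto the graph. We prove the printed statement for $\alpha\ge1$. For $\alpha<1$ it is false in general, and we prove it with the radius in the image space multiplied by $\alpha$, which is the best possible factor. We also determine exactly when the printed conclusion holds. The proof applies Ekeland's principle once and the smooth variational principle once. It uses no error bound theorem, fuzzy sum rule or rule for marginal functions.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 54C60.
*Key words:* Fréchet coderivative, metric regularity, approximate projection, variational principles.

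## 1. Preliminaries

All spaces are real Banach spaces. Products carry the sum norm, so their duals carry the maximum norm. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, $I_S$ for the indicator function of a set $S$, and $d(x,S)$ for the distance to $S$, with $d(x,\emptyset)=\infty$. For $\theta>0$, the approximate projections of $z$ onto $S$ form the set
$$\operatorname{pr}_\theta(z,S):=\{s\in S\mid \|s-z\|<d(z,S)+\theta\}.$$

**Definition 1.1.** *Let $f:E\to\mathbb R\cup\{\infty\}$ be finite at $z$. The Fréchet subdifferential $\partial^Ff(z)$ consists of all $z^*\in E^*$ such that*
$$\liminf_{e\to0}\frac{f(z+e)-f(z)-z^*(e)}{\|e\|}\ge0.$$
*The normal cone to $S$ at $z\in S$ is $N(S,z):=\partial^FI_S(z)$.*

**Definition 1.2.** *The coderivative of $F:X\rightrightarrows Y$ at a point $z$ of its graph $\operatorname{Gr}F$ is given by*
$$D^*F(z)(y^*):=\{x^*\in X^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,z)\}.$$

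We call a space *smooth* if it has a bump, that is, a nonzero real function with bounded support, which is Lipschitz and of class $C^1$. After translating and rescaling, such a bump $b$ satisfies $b(0)=1$ and $b(e)=0$ for $\|e\|\ge1$. Multiplying bumps shows that finite products of smooth spaces are smooth.

Our tools are two classical variational principles and an immediate consequence of Definition 1.1.

**(P1)** (Ekeland [6]) Let $f$ be a continuous real function, bounded below, on a complete metric space. For every point $p_0$ and every $c>0$ there is a point $w$ such that $f(w)+c\,d(w,p_0)\le f(p_0)$ and $f(w)\le f(p)+c\,d(p,w)$ for all $p$.

**(P2)** (Deville, Godefroy and Zizler [4, Chapter I]) Let $E$ be smooth, and let $H:E\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and bounded below. For every $\varepsilon>0$ there is a Fréchet differentiable $\varphi:E\to\mathbb R$, with $|\varphi|\le\varepsilon$ and $\|\nabla\varphi\|\le\varepsilon$ everywhere, such that $H+\varphi$ attains its minimum.

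**(P3)** If $f+\sigma$ has a finite minimum at $z$ and $\sigma$ is Fréchet differentiable at $z$, then $-\nabla\sigma(z)\in\partial^Ff(z)$.

Durea's paper [5] has two principal results. Its optimality condition [5, Theorem 2.1] is treated briefly in Section 2. Its regularity criterion [5, Theorem 3.3] is our main subject, and we correct and prove it in Section 3. The two sections are independent.

## 2. Application to an optimization problem

Let $F:X\rightrightarrows Y$ have closed graph, let $A\subset X$ and $C\subset Y$ be nonempty closed sets, and put $h(u):=\inf\{\|y-z\|\mid y\in F(u),\ z\in C\}$. In [5, Theorem 2.1] the conclusion below is obtained when $X,Y$ are smooth, $F$ is upper semicontinuous and $x$ is a local minimizer of $h$ on $A$. Finiteness of $h(x)$ is implicit there. As formulated, the conclusion allows zero multipliers, so this finiteness is all that it requires.

**Proposition 2.1.** *Let $x\in A$ and $h(x)<\infty$. For every $\varepsilon>0$ and all weak-star neighborhoods $U^*\subset X^*$, $V^*\subset Y^*$ of the origin, there are $u_\varepsilon\in A\cap B(x,\varepsilon)$, $x_\varepsilon\in B(x,\varepsilon)$, $y_\varepsilon\in F(x_\varepsilon)$ and $z_\varepsilon\in C$ such that*
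$$0\in D^*F(x_\varepsilon,y_\varepsilon)\big(N(C,z_\varepsilon)+V^*\big)+N(A,u_\varepsilon)+U^*,$$
*and both $d(y_\varepsilon,C)$ and $d\big(z_\varepsilon,F(B(x,\varepsilon))\big)$ are less than $h(x)+\varepsilon$.*

*Proof.* Take $u_\varepsilon=x_\varepsilon=x$, and choose $y_\varepsilon\in F(x)$, $z_\varepsilon\in C$ with $\|y_\varepsilon-z_\varepsilon\|<h(x)+\varepsilon$. This gives both distance estimates. The inclusion holds because $U^*$, $V^*$ and the three normal cones involved all contain $0$. $\square$

## 3. Application to metric regularity

Throughout this section $X$ and $Y$ are smooth, $F:X\rightrightarrows Y$ has closed graph $G$, $(x,y)\in G$, and $\alpha,r>0$. We put
$$c:=\min(\alpha,1).$$
The hypothesis of [5, Theorem 3.3] is the following.

**(H)** For each $u\in D(x,r)$ and $v\in D(y,r)\setminus F(u)$ there is $\theta\in(0,1)$ such that
$$\inf\{\|x^*\|\mid x^*\in D^*F(z)(y^*),\ \|y^*\|=1,\ z\in\operatorname{pr}_\theta((u,v),G)\}>\alpha.$$

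The conclusion printed there is that, for some $a>0$,
$$d(u,F^{-1}(v))\le a\,d((u,v),G)\tag{1}$$
for all $u\in D(x,r/2)$ and $v\in D(y,r)$. When $\alpha<1$, the second ball can be too large.

**Example 3.1.** Let $X=Y=\mathbb R$, $x=y=0$, $\alpha<s<1$ and $r<L\le r+1$. Put $F(p)=\{sp\}$ for $|p|\le L$, and $F(p)=\emptyset$ otherwise. For $|u|\le r$ and any $v,p$ we have
$$|p-u|+|sp-v|\ge|su-v|+(1-s)|p-u|,$$
with equality at $p=u$. Hence, for $\theta=(1-s)(L-r)$, every $(p,sp)\in\operatorname{pr}_\theta((u,v),G)$ satisfies $|p-u|<L-r$, and so $|p|<L$. At such points $D^*F(p,sp)(y^*)=\{sy^*\}$. Thus (H) holds.

However, $F^{-1}(v)=\emptyset$ for $|v|>sL$, and then (1) fails for every $a$. The values $r=1$, $\alpha=1/5$, $s=1/4$, $L=2$, $v=1$ contradict the printed statement. Letting $s\downarrow\alpha$ and $L\downarrow r$ shows that, for $\alpha<1$, no radius greater than $\alpha r$ is valid in general.

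The work lies in the following openness result.

**Theorem 3.1.** *Assume* (H). *Let $(p_0,q_0)\in G$ and $v\in D(y,r)$ satisfy $c\|p_0-x\|+\|q_0-v\|\le cr$. Then there is $w\in F^{-1}(v)$ with $c\|w-p_0\|\le\|q_0-v\|$.*

*Proof.* The function
$$f(u):=\inf\{2\|p-u\|+\|q-v\|\mid(p,q)\in G\}$$
is nonnegative and Lipschitz on $X$, and $f(p)\le\|q-v\|$ for $(p,q)\in G$. Hence (P1) gives a point $w$ with $c\|w-p_0\|\le\|q_0-v\|$, so that $w\in D(x,r)$, and
$$m:=f(w)\le c\|p-w\|+\|q-v\|\qquad\text{for all }(p,q)\in G.\tag{2}$$
Comparing (2) with the definition of $f(w)$, we obtain
$$\inf\{k\|p-w\|+\|q-v\|\mid(p,q)\in G\}=m\qquad\text{for every }k\in[c,2].\tag{3}$$
In particular, $m=d((w,v),G)$.

Suppose that $v\notin F(w)$. Then $m>0$, because $G$ is closed. By (H) and homogeneity, there are $\theta>0$ and $\beta>\alpha$ such that
$$\|x^*\|\ge\beta\|y^*\|\quad\text{whenever } z\in\operatorname{pr}_\theta((w,v),G)\text{ and }(x^*,y^*)\in N(G,z).\tag{4}$$
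Fix $k$ with $c<k<\min(\beta,2)$, and put $g(p,q):=k\|p-w\|+\|q-v\|$. We shall contradict (4) by nearly minimizing $g$ on $G$.

Let $b$ be a bump on $X\times Y$, normalized as in Section 1. For $\varepsilon>0$ put $\psi(e):=\varepsilon\,b(e/\varepsilon)^{-2}$, with the value $\infty$ where $b(e/\varepsilon)=0$. On $(X\times Y)^2$ consider
$$H(z,z'):=I_G(z)+g(z')+\psi(z-z').$$
This function is nonnegative and lower semicontinuous. Taking $z=z'$ and using (3) gives $\inf H\le m+\varepsilon$. Choose $\varphi$ by (P2), and let $H+\varphi$ attain its minimum at $z=(p,q)$, $z'=(p',q')$. Then $H(z,z')\le m+3\varepsilon$. Consequently $z\in G$, $\|z-z'\|<\varepsilon$ and $g(z')\le m+3\varepsilon$. Since $g$ is 2-Lipschitz, (2) yields
$$m+(k-c)\|p-w\|\le g(z)\le m+5\varepsilon.\tag{5}$$
Thus $p\to w$ and $\|q-v\|\to m>0$ as $\varepsilon\downarrow0$. For all small $\varepsilon$ we therefore have $z\in\operatorname{pr}_\theta((w,v),G)$ and $q'\ne v$.

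The function $\psi$ is differentiable wherever it is finite. Applying (P3) in each of the two variables gives
$$\begin{aligned}(x^*,y^*)&:=-\nabla\psi(z-z')-\nabla_1\varphi(z,z')\in N(G,z),\\ (u^*,v^*)&:=\phantom{-}\nabla\psi(z-z')-\nabla_2\varphi(z,z')\in\partial^Fg(z').\end{aligned}$$
The sum of these two functionals has norm at most $2\varepsilon$. The form of $g$ gives $\|u^*\|\le k$ and, since $q'\ne v$, also $\|v^*\|=1$. By (4),
$$\beta(1-2\varepsilon)\le\beta\|y^*\|\le\|x^*\|\le k+2\varepsilon.$$
Letting $\varepsilon\downarrow0$ contradicts $k<\beta$. Hence $v\in F(w)$. $\square$

The criterion now follows from the triangle inequality.

**Theorem 3.2.** *Assume* (H).

*(i) Inequality* (1) *holds with $a=3/c$ for all $u\in D(x,r/2)$ and $v\in D(y,cr)$.*

*(ii) Let $V\subset D(y,r)$ be nonempty, and put $R:=\sup_{v\in V}d(x,F^{-1}(v))$. Then* (1) *holds on $D(x,r/2)\times V$ for some $a>0$ if and only if $R<\infty$. In that case one can take $a=(1+2R/r)/c$.*

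*Proof.* (ii) If (1) holds, then taking $u=x$ gives $R\le ar$.

Conversely, let $R<\infty$ and $a=(1+2R/r)/c$. Fix $u\in D(x,r/2)$, $v\in V$ and $(p,q)\in G$, and put $t:=\|p-u\|+\|q-v\|$. If $t\le cr/2$, then $c\|p-x\|+\|q-v\|\le cr$. Theorem 3.1 then gives $w\in F^{-1}(v)$ with
$$\|u-w\|\le\|u-p\|+\|q-v\|/c\le t/c\le at.$$
If $t>cr/2$, then $d(u,F^{-1}(v))\le r/2+R\le at$. Taking the infimum over $(p,q)\in G$ proves (1).

(i) For $V=D(y,cr)$, Theorem 3.1 with $(p_0,q_0)=(x,y)$ gives $R\le r$. Now apply (ii). $\square$

**Remark 3.1.** For $\alpha\ge1$, part (i) is [5, Theorem 3.3] as printed, with an explicit constant. For $\alpha<1$, the radius $cr$ is optimal by Example 3.1. Part (ii) with $V=D(y,r)$ gives the printed conclusion in every instance in which it is true.

One can also keep the printed conclusion for every $\alpha$ by requiring the condition in (H) for all $u\in D(x,r/c)$. Indeed, the proof of (i) uses (H) only for $v\in D(y,cr)$, so it then applies with $r/c$ in place of $r$.

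The gap in [5] is in the proof of the auxiliary error bound [5, Theorem 3.2]. There the unconstrained Fermat rule is applied at a minimizer over $D(x,r/2)$, which may lie on the boundary of that ball.

**Remark 3.2.** Since $d((u,v),G)\le d(v,F(u))$, part (i) implies that $F$ is metrically regular around $(x,y)$ in the usual sense. No upper semicontinuity of $F$ is required.

We finish by comparing the proof with earlier work. Durea's criterion was designed to extend a result of Ledyaev and Zhu [9]. The argument in [5] first derives an error bound from Ekeland's principle and a fuzzy sum rule. It then applies a rule for marginal functions to the distance from the graph, applies a fuzzy sum rule again to three functions, and treats two cases.

Coderivative criteria for regularity are by now standard; see Ioffe [7, 8]. Cuong and Kruger [2] describe the usual route to them. It passes from nonlocal slopes to local slopes, subdifferentials, normal cones and coderivatives, and it rests on Ekeland's principle and sum rules. For the Fréchet subdifferential the sum rule is the fuzzy one, which is itself proved by a variational argument.

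The ingredients of our proof are known. The distance to the graph, weighted product metrics, and the passage from openness to regularity are discussed in [7, 8]. Our use of (P1) is closest to the method of Ngai, Tron and Théra [10], who work with the lower semicontinuous envelope of $d(v,F(\cdot))$ where we use the Lipschitz function $f$. Doubling the variables is the device behind the fuzzy sum rules of Borwein and Zhu [1], Deville and El Haddad [3], and Zhu [11]. The penalty $b^{-2}$ is also classical; see [4].

The simplification comes from (3): at the Ekeland point, a whole interval of weights gives the same distance to the graph. The weight $1$ identifies the approximate projections in (H). A weight $k>c$ forces all near-minimizers of $g$ on $G$ to be such projections, by (5), however small $\theta$ may be. The second minimization therefore needs no localization near a previously chosen point of the graph, and a single global application of (P2) replaces the calculus rules.
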